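\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}

\title{Deep Q-Learning with Learned Features: Global Convergence and a Provable Advantage of Bootstrapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Deep Q-Learning finds an optimal policy from a random initialization, in a setting where it has to learn its own features. All layers of a finite network are trained by stochastic gradient steps on one trajectory, with $\varepsilon$-greedy exploration, a replay buffer and a target network. The environment is a smooth nonlinear control problem, hidden in an unknown subspace of $\R^d$ among Gaussian distractors. Stability, realizability and successful optimization are not assumed. If the hidden state is persistent, the running time is polynomial in $d$, with an exponent that does not depend on the reward, the dynamics or the accuracy. For this bound, a vanishing perturbation of the target network is used when the hidden state has more than one dimension. The speed is due to bootstrapping. For every $L$, we give an environment that unperturbed Deep Q-Learning solves in time $d^{O(1)}$, whereas every statistical query algorithm that learns from states labeled with Monte Carlo returns, or even with the exact optimal Q-values, has complexity $d^{\Omega(L)}$.
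\end{abstract}

\section{Introduction}

Deep Q-Learning \cite{mnih} trains a neural network, the Deep Q-Network (DQN), on targets computed from an earlier copy of itself. Its success is usually attributed to two things. The network learns which aspects of a high-dimensional state matter, and such \emph{bootstrapped} targets are easier to learn from than observed returns. Neither explanation is well supported by theory.

Ramaswamy and H\"ullermeier \cite{rh} asked for an analysis of the algorithm as it is implemented, under assumptions that can be verified. Assuming bounded weights, they describe its limits as zeros of a loss gradient averaged over the training distribution. This leaves open whether the weights are bounded, whether such a zero is a good policy, and how long training takes. Convergence itself also needs more than boundedness, since a bounded non-gradient flow may rotate forever. Some structure is indispensable: temporal difference (TD) learning can diverge with a nonlinear approximator \cite{tvr}, and $\varepsilon$-greedy Q-learning can converge to the worst policy with a linear one \cite{gt}.

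The available optimality guarantees largely avoid feature learning. In \cite{fan}, each nonconvex regression problem is assumed to be solved exactly. In \cite{cai,xu}, the weights are confined to a region where the network is nearly linear, and the sampling policy is restricted. In \cite{szhang}, the optimal Q-function is realizable and training starts near it. The mean-field analysis of \cite{yzhang} lets features move, but its error bound vanishes only in the scaling limit where they stop moving. Global guarantees beyond this regime exist for a different algorithm, based on Langevin dynamics \cite{yamamoto}. The evolution of TD features is studied in \cite{lyle,tang}, and \cite{li} shows that a hidden-layer TD update can improve on training the output layer alone.

Whether bootstrapping is provably more efficient than Monte Carlo learning is one of Sutton's open questions \cite{sutton}. Its statistical benefit is understood for finite chains \cite{cr}. The closest computational result known to us is \cite{cmm}, where a loss on the increments of supervised labels along a random walk makes juntas easy to learn. That work involves neither control nor bootstrapped targets.

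\paragraph{Our contributions.}
We consider a control problem of fixed dimension $k$, embedded in an unknown subspace of $\R^d$, with white Gaussian noise in the other directions. This is the control counterpart of the multi-index model of supervised learning, and noise of this kind is used as a benchmark in deep reinforcement learning \cite{grooten}. The DQN has a narrow first layer, which initially discards almost all information about the hidden state. We prove three results.
\begin{enumerate}[label=(\roman*)]
\item Deep Q-Learning is stable and converges globally to the optimal Q-function, for every discount factor (Theorem~\ref{thm:global}).
\item Under a persistence condition on the dynamics, it does so in time $d^{O(1)}$, with an absolute exponent, for every smooth reward (Theorem~\ref{thm:poly}).
\item No such bound holds for fixed features, or for statistical query algorithms that learn from Monte Carlo returns and exact optimal Q-values (Theorem~\ref{thm:lower}).
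\end{enumerate}
To our knowledge, these are the first polynomial-time optimality guarantee for Deep Q-Learning that provably requires feature learning, and the first separation of this kind between bootstrapping and regression. The restrictions are discussed in Section~\ref{sec:practical}.

The analysis rests on one identity. Whatever the current targets and training distribution are, the first layer follows Oja's subspace flow \cite{oja} for a positive semidefinite matrix supported on the hidden subspace. This supplies Lyapunov functions, although the algorithm minimizes no fixed loss.

Several ingredients come from earlier work. Two-timescale learning of a subspace, and its global convergence, were analyzed for a fixed target and Gaussian inputs in \cite{bbp}. Lyapunov functions expressing the removal of Gaussian noise variables appear in \cite{lr}. Conservation of the Gram matrix under two-timescale TD learning, and the usefulness of random targets, appear in \cite{tang}. Our stability argument uses the averaging principle of \cite{gordon}. The lower bound uses the moment-matching method of \cite{dks,dkrs} and a construction modeled on \cite{dplb}.

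\section{PRELIMINARIES}

\subsection{The environment}
The state space is $\R^d$, the action set $\A$ is finite, and the discount factor is $\alpha\in(0,1)$. An unknown matrix $U\in\R^{d\times k}$ with orthonormal columns defines the \emph{hidden state} $z=U^\top x$. Action $a$ yields the reward $r(z,a)$ and the next state
\[
x'=Uz'+\xi',\qquad z'\sim p(\cdot\mid z,a),\qquad \xi'\sim\N(0,I-UU^\top),
\]
where $\xi'$ is independent of $z'$ and of the past. We write $P_aV(z)=\E[V(x')\mid z,a]$. The optimal Q-function depends on $x$ only through $z$, and satisfies $Q^*(\cdot,a)=r(\cdot,a)+\alpha P_a\max_{a'}Q^*(\cdot,a')$.

\subsection{Deep Q-Network (DQN)}
Fix a width $q$ with $k\le q\le d$. The network has a linear layer $W\in\R^{q\times d}$, a layer of $m$ activations with weights $\Omega=(\omega_i,b_i)_{i\le m}$, and an output vector $c_a\in\R^m$ for each action:
\[
Q(x,a;\theta)=c_a\cdot\phi_\Omega(Wx),\qquad
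\phi_\Omega(u)=m^{-1/2}\big(\sigma(\omega_i\cdot u+b_i)\big)_{i\le m},
\]
where $\theta=(W,\Omega,c)$. The layers are initialized independently. The matrix $W_0$ is uniform among matrices with orthonormal rows, the pairs $(\omega_i,b_i)$ are i.i.d.\ with law $\Lambda$, and $c_0$ is standard Gaussian.

\section{DEEP Q-LEARNING}

The agent follows a single trajectory $x_0,a_0,x_1,\dots$, whose first transition is discarded. Training consists of rounds $j=0,\dots,J-1$. Round $j$ starts from the weights $\theta_j=(W_j,\Omega_j,c_j)$ and has three parts.
\begin{enumerate}[label=(\roman*)]
\item \emph{Data.} The buffer holds the last $H$ transitions. Every action is always chosen with probability at least $\varepsilon>0$. Either of the following schemes may be used.
\begin{itemize}
\item \emph{Fresh data:} the buffer is refilled using the $\varepsilon$-greedy policy of $\theta_j$. All weights $w_i$ below equal $1$.
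\item \emph{Reused data:} the buffer is filled in round $0$. Each later round adds a prescribed number of transitions, between $0$ and $H$. Actions may depend on the whole history, and $1/w_i$ is $|\A|$ times the probability with which $a_i$ was chosen. Thus $w_i=1$ for uniformly random actions.
\end{itemize}
\item \emph{Target network.} If $j$ is a multiple of the period $N$, then $\theta^-\leftarrow(W_j,\Omega_j,c_j+\rho g_j)$, where $g_j$ is a fresh standard Gaussian vector. The usual algorithm has $\rho=0$.
\item \emph{Training.} The agent takes $T$ stochastic gradient steps on
\[
\ell_i(\theta)=\frac{w_i}{2}\Big(r(z_i,a_i)+\alpha\max_{a}Q(x_{i+1},a;\theta^-)-Q(x_i,a_i;\theta)\Big)^2+\frac\lambda2|c|^2 .
\]
Each step averages over a mini-batch, of any size, drawn uniformly from the buffer. All layers are updated simultaneously, with step size $\gamma_1$ for $(W,\Omega)$ and $\gamma_2$ for $c$.
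\end{enumerate}
No projection or clipping is used. The hyperparameters are determined by one integer $D\ge d$:
\begin{equation}\label{eq:par}
\begin{gathered}
\lambda=D^{-16},\qquad m=D^{33},\qquad M=D^{70},\qquad H=M^9,\qquad T=M^{16},\\
\gamma_1=M^{-20},\qquad \gamma_2=M^{-12},\qquad J=\lceil D^{5/4}M^4\rceil .
\end{gathered}
\end{equation}
Measured by the step size of the first layer, a round lasts $\tau=\gamma_1T=M^{-4}$, and training lasts $J\tau\approx D^{5/4}$.

\subsection{Assumptions}
\begin{itemize}
\item[(A1)] The kernel is a finite mixture $p(\cdot\mid z,a)=\sum_l p_l(z,a)\,\N(f_l(z,a),s^2I)$, with $s>0$.
\item[(A2)] The functions $r$, $p_l$ and $f_l$ are bounded and have bounded $z$-derivatives of every order.
\item[(A3)] The activation $\sigma$ is twice continuously differentiable. Its second derivative is not identically zero and decays exponentially.
\item[(A4)] The law $\Lambda$ has a finite fourth moment, and a density bounded below by an inverse polynomial.
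\end{itemize}
The basic example for (A1) is $z'=f(z,a)+\text{Gaussian noise}$. The sigmoid, the hyperbolic tangent, GELU and SiLU satisfy (A3). A Student law with five degrees of freedom satisfies (A4). The next assumption is needed only for the polynomial running time.
\begin{itemize}
\item[(A5)] There are an action $a_*$ and a matrix $G$ such that $\bar f(z)=\E[z'\mid z,a_*]$ satisfies $(z-\tilde z)\cdot G\big(\bar f(z)-\bar f(\tilde z)\big)>0$ whenever $z\ne\tilde z$.
\end{itemize}
For $k=1$, this says that $\bar f$ is injective. It also holds for the saturated linear system $\bar f(z)=\tanh(G^\top z+b)$ with $G$ invertible. It places no condition on the reward.

Let $\M$ be the set of laws of $v+sg$, where $|v|\le\sup_{l,z,a}|f_l(z,a)|$ and $g$ is an independent standard Gaussian vector. Under every policy, the law of the hidden state belongs to $\M$ after one step. For $\mu\in\M$, the symbols $\E_\mu$ and $\|\cdot\|_\mu$ denote the expectation and the $L^2$ norm for $x=Uz+\xi$, with $z\sim\mu$ and an independent distractor $\xi$. We measure performance by
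\[
\err(\theta)=\sup_{\mu\in\M}\E_\mu\max_a|Q(x,a;\theta)-Q^*(x,a)| .
\]
At each step, the greedy action of $\theta$ loses at most $2\err(\theta)$ in expected $Q^*$-value. Hence the greedy policy is within $2\err(\theta)/(1-\alpha)$ of optimal, from every initial law in $\M$.

\medskip\noindent
\emph{Note on notation:} Constants $K,K_i$ may change from line to line. They may depend on the hidden control problem, on $q,\sigma,\Lambda,\varepsilon$ and on a confidence level $\delta$, but never on $d,D,U$ or $j$. The symbol $\tO$ hides a factor $K(\log D)^K$, and $o(1)$ refers to $D\to\infty$, uniformly in $d\le D$, $U$ and $j$. We take $D$ large throughout. The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|\cdot\|_{C^i}$ bounds all derivatives of order at most $i$. Finally, $\nu$ is the probability law on $\R^q$ with density proportional to $e^{-|u|}$.

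\subsection{Properties of the loss gradient}
To a first layer $W$ we associate
\[
S=WW^\top,\qquad \Pi=W^\top S^{-1}W,\qquad C=U^\top\Pi U .
\]
We call $W$ \emph{admissible} if $\|S-I\|\le1/2$. The matrix $\Pi$ projects onto the row space of $W$. Thus $0\preceq C\preceq I$, and $C=I$ means that the hidden subspace has been found.

Let $W$ be admissible, let $\mu\in\M$, and let $y(z)$ be bounded with bounded derivatives. With $u=Wx$, define
\begin{equation}\label{eq:hkb}
h(u)=\E_\mu[y\mid u],\qquad \kappa(u)=\Cov_\mu(z,y\mid u),\qquad \beta=\kappa+U^\top W^\top\nabla h .
\end{equation}
The function $h$ is the best fit to $y$ that the upper layers could achieve. It has bounded derivatives, by Lemma~\ref{lem:reg} in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:oja}
We have
\[
\nabla h=S^{-1}WU\beta,\qquad \E_\mu[(y-h)x\mid u]=(I-\Pi)U\beta,\qquad \kappa=(I-C)\beta .
\]
\end{lemma}
\begin{proof}
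Put $\Pi_\perp=I-UU^\top$, and let $F$ be smooth and compactly supported on $\R^q$. Gaussian integration by parts in $\xi$, at fixed $z$, gives
\[
\E[(y-h)F(u)\xi]=\Pi_\perp W^\top\E[(y-h)\nabla F-F\nabla h]=-\Pi_\perp W^\top\E[F\nabla h],
\]
because $\E[y-h\mid u]=0$. Therefore
\begin{equation}\label{eq:stein}
\E[(y-h)x\mid u]=U\kappa-\Pi_\perp W^\top\nabla h=U\beta-W^\top\nabla h .
\end{equation}
Multiply by $W$. The left side becomes $\E[(y-h)u\mid u]=0$, which proves the first identity. Substituting it in \eqref{eq:stein} gives the second. Multiplying the second by $U^\top$ gives the third.
\end{proof}

We apply this to round $j$. By (A1), each hidden state on the trajectory has the form $z_i=v_i+s\cdot(\text{fresh Gaussian})$. Let $\mu_j\in\M$ be the average of $\N(v_i,s^2I)$ over the buffer. Let $\pi_{j,a}(u)\in[\varepsilon,1]$ be the $\varepsilon$-greedy probability of $a$ at $W_jx=u$ for fresh data, and $1/|\A|$ for reused data. The expected targets and the corresponding loss are
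\begin{align*}
y_{j,a}&=r(\cdot,a)+\alpha P_a\max_{a'}Q(\cdot,a';\theta^-),\\
\mathcal L_j(\theta)&=\frac12\sum_a\E_{\mu_j}\Big[\pi_{j,a}(W_jx)\big(y_{j,a}(z)-Q(x,a;\theta)\big)^2\Big]+\frac\lambda2|c|^2 .
\end{align*}
Define $h_{j,a},\kappa_{j,a},\beta_{j,a}$ by \eqref{eq:hkb}, using $W_j,\mu_j,y_{j,a}$. If the upper layers computed $h_{j,a}$ exactly, then by Lemma~\ref{lem:oja} the negative gradient in $W$ would be
\begin{equation}\label{eq:drift}
\sum_a\E_{\mu_j}\big[\pi_{j,a}(y_{j,a}-h_{j,a})\nabla h_{j,a}\,x^\top\big]=S_j^{-1}W_j\,UB_jU^\top(I-\Pi_j),
\end{equation}
where $B_j=\sum_a\E_{\mu_j}[\pi_{j,a}\beta_{j,a}\beta_{j,a}^\top]$. For $S_j=I$, this is Oja's flow for the matrix $UB_jU^\top$. The policy, the buffer and the target network enter only through $B_j$, which is always positive semidefinite.

\section{CONVERGENCE ANALYSIS}

We first show that the algorithm follows \eqref{eq:drift}. Let
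\[
\Theta=\{\theta:\ \|W\|\le2,\ |\Omega-\Omega_0|\le1,\ |c|\le m\}.
\]

\begin{lemma}\label{lem:round}
With probability $1-o(1)$, the following holds for every round $j$. Suppose that $W_j$ is admissible, $|\Omega_j-\Omega_0|\le1/2$, $|c_j|\le m/2$, $\theta^-\in\Theta$, and $\|y_{j,a}\|_{C^i}\le K_i$ for all $i$ and $a$. Then
\begin{gather*}
W_{j+1}=W_j+\tau S_j^{-1}W_jUB_jU^\top(I-\Pi_j)+\tau\tO(D^{-4}),\\
\|Q(\cdot,a;\theta_{j+1})-h_{j,a}(W_j\,\cdot)\|_{\mu_j}=\tO(D^{-8}),\\
|c_{j+1}|=\tO(1),\qquad |\Omega_{j+1}-\Omega_j|\le\tau D^{-4}.
\end{gather*}
\end{lemma}
The proof is in Appendix~\ref{app:round}. The next lemma establishes stability, and bounds the total of
\[
R_j=\sum_a\|\kappa_{j,a}\|_{\mu_j}^2
\]
over the whole of training.

\begin{lemma}\label{lem:stab}
Fix $\delta>0$ and let $0\le\rho\le1/\log D$. With probability at least $1-\delta-o(1)$, the hypotheses of Lemma~\ref{lem:round} hold in every round, and:
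\begin{enumerate}[label=(\alph*)]
\item at every refresh $j\ge1$, $\|Q(\cdot,a;\theta^-)-h_{j-1,a}(W_{j-1}\,\cdot)\|_{\mu_{j-1}}=o(1)$;
\item $\tr C_j^{-1}\le Kd$ for all $j$;
\item $\tr(I-C_{j'})\le\tr(I-C_j)+o(1)$ for all $j\le j'$;
\item $\sum_{j<J}\tau R_j\le K\log D$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Initialization.} We can write $W_0=(ZZ^\top)^{-1/2}Z$ for a standard Gaussian $q\times d$ matrix $Z$. Then $C_0\succeq(ZU)^\top(ZU)/|Z|^2$. Here $ZU$ is a standard Gaussian $q\times k$ matrix and $\E|Z|^2=qd$. Using also Lemma~\ref{lem:feat}(a) and Markov's inequality, we obtain, with probability $1-\delta-o(1)$,
\[
\tr C_0^{-1}\le K_0d,\qquad \|c_{0,a}\cdot\phi_{\Omega_0}\|_\nu\le K,\qquad |c_0|\le K\sqrt m .
\]
By Gaussian concentration, with probability $1-o(1)$, every round with $|\Omega_j-\Omega_0|\le1$ has $|g_j|\le K\sqrt m$ and $\|g_{j,a}\cdot\phi_{\Omega_j}\|_\nu\le K\sqrt{\log D}$. We work on these events and on that of Lemma~\ref{lem:round}, and use induction on $j$.

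\emph{Targets.} Lemma~\ref{lem:reg} bounds $y_0$ and its derivatives. Let $Y$ be a constant exceeding both $\|y_0\|_\infty$ and $(\|r\|_\infty+1)/(1-\alpha)$. At a refresh $j\ge1$, statement (a) follows from Lemma~\ref{lem:round} for round $j-1$, Lemma~\ref{lem:reg}(b), and $\rho\sqrt{\log D}\to0$. A conditional expectation does not increase the supremum norm. So $\|y_{j-1}\|_\infty\le Y$ and Lemma~\ref{lem:reg}(a) give
\[
\|y_j\|_\infty\le\|r\|_\infty+\alpha Y+o(1)\le Y,\qquad \|y_{j,a}\|_{C^i}\le K_i(1+Y).
\]

\emph{Weights.} The bounds on $c_j$, $\Omega_j$ and $\theta^-$ follow from Lemma~\ref{lem:round} for the earlier rounds. We have $\|B_j\|\le K$ and $(I-\Pi_j)W_j^\top=0$. Hence $S_{j+1}=S_j+\tau\tO(D^{-4})$, and $\|S_j-I\|=\tO(D^{-11/4})$. This closes the induction.

\emph{Lyapunov functions.} The derivative of $\Pi$ in a direction $\dot W$ is $W^\top S^{-1}\dot W(I-\Pi)$ plus its transpose. The second derivative is bounded near admissible matrices. Also, $W^\top S^{-2}W=\Pi+O(\|S-I\|)$. Lemma~\ref{lem:round} therefore gives
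\begin{equation}\label{eq:C}
C_{j+1}=C_j+\tau\big[C_jB_j(I-C_j)+(I-C_j)B_jC_j\big]+\tau\tO(D^{-11/4}).
\end{equation}
As long as $\tr C_j^{-1}\le2K_0d$, Taylor expansion yields
\begin{align*}
\tr C_{j+1}^{-1}-\tr C_j^{-1}&=-2\tau\tr\big[C_j^{-1}(I-C_j)B_j\big]+\tau\tO(d^2D^{-11/4}),\\
\log\det C_{j+1}-\log\det C_j&=2\tau\tr\big[(I-C_j)B_j\big]+\tau\tO(dD^{-11/4}),\\
\tr C_{j+1}-\tr C_j&=2\tau\tr\big[C_j(I-C_j)B_j\big]+\tau\tO(D^{-11/4}).
\end{align*}
Each trace on the right is that of a product of two positive semidefinite matrices, and is nonnegative. Summed over all rounds, the errors are $\tO(d^2D^{-3/2})=d\cdot o(1)$ in the first line and $o(1)$ in the other two. So $\tr C_j^{-1}$ never reaches $2K_0d$, which proves (b). The third line proves (c). Finally, Lemma~\ref{lem:oja} gives
\[
\tr[(I-C_j)B_j]\ge\tr[(I-C_j)^2B_j]\ge\varepsilon R_j .
\]
Since $\log\det C_J\le0$ and $\log\det C_0\ge-k\log(K_0d)$, the second line proves (d).
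\end{proof}

We next relate the error of the network to the information lost in its first layer. Put
\[
e_j=\sum_a\|y_{j,a}-h_{j,a}(W_j\,\cdot)\|_{\mu_j},\qquad
\mathcal E_j=\max_a\|y_{j,a}-Q^*(\cdot,a)\|_\infty .
\]

\begin{lemma}\label{lem:prop}
On the event of Lemma~\ref{lem:stab}, we have $e_j,\mathcal E_j\le K$ and $\err(\theta_{j+1})\le\mathcal E_j+Ke_j+o(1)$. If $j+1$ is a refresh, then $\mathcal E_{j+1}\le\alpha\mathcal E_j+Ke_j+o(1)$.
\end{lemma}
\begin{proof}
The first claim holds because the targets are bounded. For any $\theta$,
\[
\max_a|Q(x,a;\theta)-Q^*(x,a)|\le\mathcal E_j+\sum_a|Q(x,a;\theta)-y_{j,a}(z)| .
\]
If $\theta$ is $\theta_{j+1}$ or the refreshed $\theta^-$, the sum has $\mu_j$-norm at most $e_j+o(1)$. By Lemma~\ref{lem:reg}(a), its mean under any law in $\M$ is at most $Ke_j+o(1)$. This bounds $\err(\theta)$. Since $p(\cdot\mid z,a)\in\M$, the Bellman equation gives $\mathcal E_{j+1}\le\alpha\err(\theta^-)$.
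\end{proof}

The following lemma shows that the first layer cannot come to rest while it loses information about the target.

\begin{lemma}\label{lem:rest}
Fix $d$, $U$, $K$ and $\vartheta>0$. There is $\eta>0$ with the following property. If $W$ is admissible, $\tr C^{-1}\le Kd$, $\mu\in\M$, $\|y\|_{C^2}\le K$ and $\|\kappa\|_\mu\le\eta$, then $\|y-h\|_\mu\le\vartheta$.
\end{lemma}
\begin{proof}
Otherwise, take counterexamples with $\|\kappa\|_\mu\to0$. Along a subsequence, $W$ converges, $\mu$ converges weakly in $\M$, and $y$ and $h$ converge locally uniformly with their gradients. The last point follows from Lemma~\ref{lem:reg}(c) and the Arzel\`a--Ascoli theorem. In the limit, $WU$ has rank $k$, $\|y-h\|_\mu\ge\vartheta$, and $\E_\mu[(y-h)e^{i\omega\cdot u}]=0$ for all $\omega\in\R^q$.

Along the sequence, \eqref{eq:stein} and Lemma~\ref{lem:oja} give
\[
\|\Pi_\perp W^\top\nabla h\|_\mu^2\le\|(I-\Pi)U\beta\|_\mu^2=\E_\mu[\beta\cdot\kappa]\to0 .
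\]
The limiting law of $x$ has full support. Hence the limiting $h(Wx)$ does not depend on $\xi$, and equals $h(WUz)$. By independence,
\[
0=\E_\mu\big[(y(z)-h(WUz))e^{i\omega\cdot WUz}\big]\;\E\big[e^{i\omega\cdot W\xi}\big].
\]
The last factor is nonzero, and $U^\top W^\top\omega$ ranges over $\R^k$. Uniqueness of Fourier transforms gives $y(z)=h(WUz)$ almost surely, a contradiction.
\end{proof}

\begin{theorem}[Global convergence]\label{thm:global}
Assume (A1)--(A4), fix $d$ and $U$, and let $\rho=0$ and $N=1$. With either data scheme, as $D\to\infty$,
\[
\frac1J\sum_{j=1}^J\err(\theta_j)\to0\quad\text{in probability.}
\]
\end{theorem}
\begin{proof}
Work on the event of Lemma~\ref{lem:stab}. By (d), the average of $R_j$ is $O(D^{-5/4}\log D)$. By (b), Lemma~\ref{lem:rest} applies in every round. As the $e_j$ are bounded, their average tends to zero. Averaging the recursion of Lemma~\ref{lem:prop} shows the same for $\mathcal E_j$, and then for $\err(\theta_j)$. Finally, $\delta$ is arbitrary.
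\end{proof}

Lemma~\ref{lem:rest} gives no control on the dependence on $d$. We obtain it from a lower bound on $R_j$ of order nearly $1/d$, which comes from the randomness of the target network and holds for every reward.

\begin{theorem}[Polynomial time]\label{thm:poly}
Assume (A1)--(A5), let $D=d$, and put $N_0=\lfloor J/\log D\rfloor$. Consider either of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $k=1$, $\rho=0$, $N=N_0$, with reused data and uniformly random actions;
\item $k$ is arbitrary, $\rho=1/\log D$, $N=1$, with either data scheme.
\end{enumerate}
Then $C_J\to I$ and $\err(\theta_J)\to0$ in probability as $d\to\infty$, uniformly in $U$. The numbers of transitions, gradient steps and activations are at most $d^{O(1)}$, with an absolute exponent.
\end{theorem}
\begin{proof}
The last statement is immediate from \eqref{eq:par}. Fix $\delta,\vartheta\in(0,1)$. Condition on $W_0$ and $\Omega_0$ such that $\tr C_0^{-1}\le K_0d$ and Lemma~\ref{lem:feat} holds. Call round $j$ \emph{unaligned} if $W_j$ is admissible, $|\Omega_j-\Omega_0|\le1$, $\tr C_j^{-1}\le2K_0d$, and $\tr(I-C_j)\ge\vartheta$. We claim that, uniformly in $j<N_0$,
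\begin{equation}\label{eq:signal}
\mathbb P\big(j\text{ is unaligned and }R_j<D^{-1}(\log D)^{-K}\big)=o(1).
\end{equation}
In Steps 1--3, constants may depend on $\vartheta$.

\emph{Step 1: anti-concentration.} Let $F_l(u)=u_l$, and let $\phi=\phi_\Omega$ with $|\Omega-\Omega_0|\le1$. Let $\K$ be a linear map from $L^2(\nu)$ to a normed space, with
\begin{equation}\label{eq:Kcond}
\|\K\|\le K,\qquad \max_l\|\K F_l\|\ge K^{-1}D^{-1/2}.
\end{equation}
Lemma~\ref{lem:feat}(b) approximates $F_l$ to within $\tO(D^{-8})$, with coefficients of norm $\tO(1)$. Normalizing them gives a unit vector $\hat c$ with $\|\K(\hat c\cdot\phi)\|\ge D^{-1/2}(\log D)^{-K_1}$. Let $\bar g\sim\N(0,I_m/|\A|)$, let $X$ be independent of $\bar g$, and let $t>0$. Then
\begin{equation}\label{eq:anti}
\mathbb P\big(\|X+t\,\K(\bar g\cdot\phi)\|\le tD^{-1/2}(\log D)^{-K_1-1}\big)\le K/\log D .
\end{equation}
Indeed, given $X$ and the part of $\bar g$ orthogonal to $\hat c$, the event confines $\bar g\cdot\hat c$ to an interval of length $2/\log D$.

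\emph{Step 2: case (b).} Condition on everything that precedes the draw of $g_j$. This fixes $\theta_j$ and $\mu_j$, and we suppose that $j$ is unaligned. Let $\bar g$ be the mean of the vectors $g_{j,a}$. It is independent of the differences $g_{j,a}-\bar g$. It adds the same function to every action value, so it passes through the maximum in the target. Thus
\[
\kappa_{j,a_*}=X+\alpha\rho\,\K(\bar g\cdot\phi_{\Omega_j}),\qquad
\K F=\Cov_{\mu_j}\big(z,\,P_{a_*}[F(W_j\,\cdot)]\bigm|u\big),
\]
with $X$ independent of $\bar g$. We equip the range of $\K$ with $\|\cdot\|_{\mu_j}$. Lemma~\ref{lem:reg} gives $\|\K\|\le K$. Moreover, $P_{a_*}[F_l(W_j\,\cdot)]=(W_jU\bar f)_l$ and $U^\top W_j^\top W_jU\succeq C_j/2$. Hence
\[
\sum_l\|\K F_l\|^2\ge\frac1{4K_0d}\,\E_{\mu_j}|\Cov(z,\bar f\mid u)|^2 .
\]
Let $z,\tilde z$ be conditionally independent copies given $u$. Lemma~\ref{lem:mom}(a) gives $\E|z-\tilde z|^2\ge\vartheta/K$. By Lemma~\ref{lem:mom}(b),
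\[
2\,\E\tr\big[G\Cov(\bar f,z\mid u)\big]=\E\big[(z-\tilde z)\cdot G(\bar f(z)-\bar f(\tilde z))\big]\ge1/K .
\]
This proves \eqref{eq:Kcond}, and \eqref{eq:anti} gives \eqref{eq:signal}.

\emph{Step 3: case (a).} For $j<N_0$, the target network is $\theta_0$, and $\mu_j$ is independent of it. Condition on $\mu_j$, let $\bar g$ be the mean of the vectors $c_{0,a}$, and write $y=y_{j,a_*}$. As before,
\[
\Cov_{\mu_j}(z,y)=X+\alpha\K(\bar g\cdot\phi_{\Omega_0}),\qquad
\K F=\Cov_{\mu_j}\big(z,\,P_{a_*}[F(W_0\,\cdot)]\big).
\]
Now $\K F_l=(W_0U)_l\Cov_{\mu_j}(z,\bar f)$ and $|W_0U|^2=C_0\ge1/(K_0d)$. Lemma~\ref{lem:mom}(b), applied to independent copies, gives $|\Cov_{\mu_j}(z,\bar f)|\ge1/K$. So \eqref{eq:Kcond} holds, and \eqref{eq:anti} bounds $|\Cov_{\mu_j}(z,y)|$ from below. On the other hand, in any unaligned round, Lemmas~\ref{lem:mom}(c) and~\ref{lem:oja} give
\[
|\Cov(z,y)|=|\E\kappa+\Cov(z,h)|\le\|\kappa\|_{\mu_j}+K\|\nabla h\|_{\mu_j}
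\le\frac{K\|\kappa\|_{\mu_j}}{1-C_j}\le\frac{K\sqrt{R_j}}{\vartheta}.
\]
This inequality is deterministic, so it does not matter that $W_j$ depends on $\bar g$. Again \eqref{eq:signal} follows.

\emph{Step 4: conclusion.} By \eqref{eq:signal} and Markov's inequality, with probability $1-o(1)$ the event in \eqref{eq:signal} occurs in at most half of the rounds $j<N_0$. Intersect with the event of Lemma~\ref{lem:stab}. If all these rounds were unaligned, then $\sum_j\tau R_j\ge D^{1/4}(\log D)^{-K}$, contradicting Lemma~\ref{lem:stab}(d). Hence $\tr(I-C_j)<\vartheta$ for some $j<N_0$. By Lemma~\ref{lem:stab}(c), $\tr(I-C_j)\le2\vartheta$ for all $j\ge N_0$.

The targets are Lipschitz, so $\|y-h\|_{\mu_j}\le K\|z-\E[z\mid u]\|_{\mu_j}$. By Lemma~\ref{lem:mom}(a), $e_j\le K\sqrt\vartheta$ for $j\ge N_0$, where $K$ no longer depends on $\vartheta$. The number of refreshes after round $N_0$ tends to infinity. Lemma~\ref{lem:prop} therefore gives $\err(\theta_J)\le K\sqrt\vartheta+o(1)$. Since $\vartheta$ and $\delta$ are arbitrary, the theorem follows.
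\end{proof}

\subsection{On practical implications and limitations}\label{sec:practical}
The proof explains how a wrong target can be useful. A random target network depends weakly, but linearly, on the next hidden state. Averaging over the transition removes the distractors and keeps that dependence. The targets thus carry a linear signal of size about $d^{-1/2}$, even if the reward carries none. By \eqref{eq:C}, later changes of target or policy do not undo the resulting alignment. Contraction of the Bellman operator then removes the error in the initial target.

The results have definite limits. The distractors must be isotropic, Gaussian and independent over time. The process noise in (A1) makes exploration easy, and rules out the multiple stationary distributions allowed in \cite{rh}. The output layer is trained much faster than the others, and the middle layer moves little. For $k>1$, we prove polynomial time only with a perturbed target, a device related to noisy networks \cite{noisy}. Finally, the exponents in \eqref{eq:par} were chosen to shorten the proofs and are far too large for practical use. Their significance is that they are the same for all environments.

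\section{Comparison with regression and with fixed features}

A \emph{statistical query} with tolerance $t$ specifies a measurable function of one data point, with values in $[-1,1]$, and receives its expectation up to an error $t$. This model includes gradient methods with any architecture and any loss, when bounded gradients are known to finite precision. We give the learner more than a Monte Carlo method would have. A data point is a stationary state $x_0$ with the label
\[
Y=\big(Q^*(x_0,\cdot),\ (a_i,r(z_i,a_i))_{i\ge0}\big),
\]
where the actions are uniformly random.

\begin{theorem}[Separation]\label{thm:lower}
For every integer $L\ge1$ and every $\alpha\in(0,1)$, there is a hidden control problem with $k=1$ and two actions, satisfying (A1), (A2) and (A5), with the following properties. From the stationary law, the optimal value is positive and random play has value $0$. If $U$ is uniform on the sphere and $d\to\infty$, then:
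\begin{enumerate}[label=(\alph*)]
\item Deep Q-Learning as in Theorem~\ref{thm:poly}(a) attains the optimal value up to $o(1)$, in time $d^{O(1)}$ with an exponent independent of $L$.
\item Suppose an algorithm makes at most $d^{L/8}$ adaptive queries about $(x_0,Y)$, with tolerance $d^{-L/8}$, and returns a stationary policy. There are valid answers for which the value of this policy tends to $0$ in probability.
\item Let $\Phi(x,a)$ be a feature map into the unit ball of a separable Hilbert space, chosen independently of $U$. With probability $1-o(1)$, every function $w\cdot\Phi$ with $|w|\le d^{L/4}$ has error $\err$ at least a positive constant.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The dynamics.} Let $n>L$ be even, and let $(\zeta_l^0,\eta_l^0)_{l\le n}$ be the Gauss quadrature rule for $\N(0,1)$. It is symmetric, its nodes are distinct and nonzero, its weights are positive, and it is exact in degrees below $2n$. For both actions $a=\pm1$, put
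\[
p(\cdot\mid z,a)=\sum_l\eta_l^0\Big(1+\frac{\zeta_l^0\tanh z}{2\max_i|\zeta_i^0|}\Big)\,\N\big(\zeta_l^0/\sqrt2,\,1/2\big).
\]
Then $\bar f$ is a positive multiple of $\tanh$, so (A5) holds. By symmetry, $\mu_*=\sum_l\eta_l^0\,\N(\zeta_l^0/\sqrt2,1/2)$ is stationary, and the law of $|z'|$ does not depend on $z$. The moments of $\mu_*$ up to order $L$ are those of $\N(0,1)$.

\emph{The reward.} For nodes $\zeta$ near $\zeta^0$, let $\eta_l(\zeta)$ be the unique weights that make the rule exact in degrees below $n$. They are smooth and positive, and sum to one. Writing $\mu_*$ also for the density, solve
\[
\dot\zeta_l(t)=\operatorname{sign}(\zeta_l^0)\,\eta_l(\zeta(t))/\mu_*(\zeta_l(t)),\qquad \zeta(0)=\zeta^0,
\]
on an open interval so short that the ranges of the $\zeta_l$ are disjoint. By uniqueness, the nodes remain symmetric. Choose a nonzero smooth $\psi_0$, compactly supported in this interval, with $|\psi_0|\le1$ and $\int\psi_0=0$. Define $\psi(\zeta_l(t))=\psi_0(t)$, and $\psi=0$ elsewhere. Then $\psi$ is smooth, even and compactly supported, and $\E_{\mu_*}\psi=0$. Let $r(z,a)=a\psi(z)$. Since the law of $|z'|$ is fixed,
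\[
Q^*(x,a)=a\psi(z)+\frac{\alpha}{1-\alpha}\E_{\mu_*}|\psi| .
\]
The statements about values follow, and Theorem~\ref{thm:poly} gives (a).

\emph{Moment matching.} Let $\mathsf h_j$ be the orthonormal Hermite polynomials, and let $1\le j\le L$. For a bounded measurable $F$ with $F(0)=0$, a change of variables gives
\[
\E_{\mu_*}[F(\psi(z))\mathsf h_j(z)]=\int F(\psi_0(t))\sum_l\eta_l(\zeta(t))\,\mathsf h_j(\zeta_l(t))\,dt=0 .
\]
Also $\E_{\mu_*}\mathsf h_j=0$, so $\E[\mathsf h_j(z)\mid\psi(z)]=0$. The sequence $|z_1|,|z_2|,\dots$ is independent of $x_0$, and $\psi$ is even. Hence $Y$ is a function of $\psi(z_0)$ and of variables independent of $x_0$. It follows that
\begin{equation}\label{eq:match}
\E[\mathsf h_j(z_0)\mid Y]=0\qquad(1\le j\le L).
\end{equation}

\emph{One query.} Let $F(x,Y)$ take values in the unit ball of a separable Hilbert space. Let $g\sim\N(0,I_d)$ be independent of $Y$, and put $\Delta_F(U)=\E[F(x_0,Y)\mid U]-\E F(g,Y)$. We claim that
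\begin{equation}\label{eq:query}
\E_U|\Delta_F(U)|\le Kd^{-(L+1)/4}\qquad(d\ge13).
\end{equation}
The left side is continuous in $F$ for the $L^1$ norm of the sum of the laws of $(x_0,Y)$ and $(g,Y)$, with $U$ averaged out. We may therefore take $F$ continuous. By dominated convergence, it is then enough to bound $\Delta_{F_t}$ uniformly in $t\in(0,1)$, where $F_t(x,Y)=\E_gF(tx+\sqrt{1-t^2}\,g,Y)$.

Put $A_j(U,Y)=\E_g[F(g,Y)\mathsf h_j(U\cdot g)]$. Averaging over $\xi$, expanding in Hermite polynomials and using \eqref{eq:match}, we get
\[
\Delta_{F_t}(U)=\sum_{j>L}t^j\,\E\big[A_j(U,Y)\mathsf h_j(z_0)\bigm|U\big].
\]
Cram\'er's inequality $|\mathsf h_j(z)|\le Ke^{z^2/4}$ justifies the expansion, and gives $\E|\mathsf h_j(z_0)|\le K$. For unit vectors $U,U'$, we have $\E_g[\mathsf h_j(U\cdot g)\mathsf h_j(U'\cdot g)]=(U\cdot U')^j$. So the operator $\E_U[\mathsf h_j(U\cdot)\otimes\mathsf h_j(U\cdot)]$ has squared Hilbert--Schmidt norm
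\[
s_j=\E(U\cdot U')^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{d+2i},
\]
with $U'$ an independent copy of $U$. Consequently $\E_U|A_j(U,Y)|^2\le s_j^{1/2}$ for every $Y$. For $j>L$, the first $L+1$ factors have product at most $Kd^{-(L+1)}$. Replacing $d$ by $13$ in the others bounds their product by $Kj^{-6}$. As $(z_0,Y)$ is independent of $U$, summing $s_j^{1/4}$ proves \eqref{eq:query}.

\emph{Proof of (b).} Fix the randomness of the algorithm, and answer a query $F$ by $\E F(g,Y)$ whenever this is valid. If all answers are of this form, the queries and the output do not depend on $U$. By \eqref{eq:query}, Markov's inequality and a union bound, this happens except with probability $Kd^{-1/4}$. Let $\bar a(x)\in[-1,1]$ be the mean action of that output. Actions do not affect the dynamics, so its value is $\E_{\mu_*}[\bar a(x)\psi(z)]/(1-\alpha)$. The label determines $\psi(z_0)$, and $\E\psi=0$. Hence \eqref{eq:query}, applied to $F=\bar a(x)\psi(z_0)$, shows that this value tends to zero.

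\emph{Proof of (c).} Apply \eqref{eq:query} to $F=\psi(z_0)(\Phi(x,1)-\Phi(x,-1))/2$. With $a$ uniform, it shows that $\sup_{|w|\le d^{L/4}}|\E_{\mu_*}[a\psi(z)\,w\cdot\Phi(x,a)]|\to0$ in probability. But $\E_{\mu_*}[a\psi(z)Q^*(x,a)]=\E\psi^2>0$. Since $|\psi|\le1$, the error is at least $\E\psi^2-o(1)$.
\end{proof}

The comparison does not depend on giving Deep Q-Learning exact samples. The proof of Lemma~\ref{lem:round} uses the data only through gradient estimates of inverse polynomial accuracy, and allows their errors to be adversarial. Thus (a) also holds in the query model. The difference is that the queries of Deep Q-Learning evaluate its own target network at the next state.

\section{CONCLUSION}
For smooth control problems hidden among Gaussian distractors, we derived stability and global optimality of Deep Q-Learning from assumptions on the environment and the architecture alone. With a persistent hidden state, we also obtained a polynomial running time. Bootstrapping is essential to this bound, since replacing the bootstrapped targets by the exact optimal values can make the problem harder by an arbitrarily large power of the dimension. It remains to treat temporally correlated distractors, to remove the target perturbation for $k>1$, and to find the true exponent.

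\appendix
\section{Appendix: Technical lemmas}\label{app:tech}

Throughout this appendix, $W$ is admissible, $\mu\in\M$, $z=v+sg$ and $u=Wx$.

\begin{lemma}\label{lem:reg}
\begin{enumerate}[label=(\alph*)]
\item For every $V(x)$ and $\mu'\in\M$, we have $\E_{\mu'}|V|\le K\|V\|_\mu$ and $\|P_aV\|_{C^i}\le K_i\|V\|_\mu$.
\item The density $p_u$ of $u$ satisfies $p_u\le K\nu$ and $|\nabla\log p_u|\le K(1+|u|)$.
\item The function $h=\E_\mu[y\mid u]$ satisfies $\|h\|_{C^i}\le K_i\|y\|_{C^i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every density in $\M$ lies between $K^{-1}e^{-|z|^2/2s^2-K|z|}$ and $Ke^{-|z|^2/2s^2+K|z|}$. By (A1) and (A2), the derivatives of $p(z'\mid z,a)$ of order $i$ in $z$ are at most $K_ie^{-|z'|^2/2s^2+K_i|z'|}$. The square of either upper bound, divided by the lower bound, is integrable. Average over $\xi$ and apply the Cauchy--Schwarz inequality.

(b) Given $v$, the vector $u$ is Gaussian with bounded mean $WUv$ and covariance $\Sigma=W(s^2UU^\top+I-UU^\top)W^\top$. We have $K^{-1}I\preceq\Sigma\preceq KI$. Both bounds hold for each $v$, and are preserved under mixing.

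(c) Given $(u,v)$, the vector $z$ is Gaussian with mean $v+s^2U^\top W^\top\Sigma^{-1}(u-WUv)$ and a fixed covariance. Hence the $u$-derivatives of $\E[y\mid u,v]$ up to order $i$ are at most $K_i\|y\|_{C^i}$. The law of $v$ given $u$ is a fixed measure tilted by $\exp(u\cdot\Sigma^{-1}WUv)$ and normalized. As $\Sigma^{-1}WUv$ is bounded, each $u$-derivative of the normalized density is at most a constant times that density. The product rule completes the proof.
\end{proof}

\begin{lemma}\label{lem:mom}
\begin{enumerate}[label=(\alph*)]
\item $K^{-1}\tr(I-C)\le\E_\mu|z-\E[z\mid u]|^2\le K\tr(I-C)$.
\item Assume (A5). For each $\vartheta>0$ there is $\eta>0$ such that any coupling of $z,\tilde z\sim\mu$ with $\E|z-\tilde z|^2\ge\vartheta$ has $\E[(z-\tilde z)\cdot G(\bar f(z)-\bar f(\tilde z))]\ge\eta$.
\item $\Var_\mu F(u)\le K\|\nabla F(u)\|_\mu^2$ for Lipschitz $F$.
\end{enumerate}
\end{lemma}
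\begin{proof}
(a) We have $\min_\Gamma|U^\top-\Gamma W|^2=|U^\top(I-\Pi)|^2=\tr(I-C)$. The upper bound follows by predicting $z$ with $\Gamma u$, since $\E_\mu xx^\top\preceq KI$. For the lower bound, condition also on $v$. Then $x$ is Gaussian with covariance at least $\min(1,s^2)I$, and the best predictor is affine in $u$.

(b) Fourth moments are bounded over $\M$. So pairs $(z,\tilde z)$ outside a large ball, depending only on $\vartheta$, contribute at most $\vartheta/4$ to $\E|z-\tilde z|^2$. Pairs with $|z-\tilde z|^2<\vartheta/4$ contribute at most $\vartheta/4$. The remaining pairs form a fixed compact set, whose probability is therefore bounded below. The integrand is continuous and positive on this set, and nonnegative everywhere.

(c) The Gaussian Poincar\'e inequality gives $\Var(F\mid v)\le K\E[|\nabla F|^2\mid v]$. The conditional laws of $u$ given $v$ and given $\tilde v$ have bounded $\chi^2$-divergence. Hence $|\E[F\mid\tilde v]-\E[F\mid v]|^2\le K\Var(F\mid v)$. Now use the law of total variance.
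\end{proof}

The operator comparison in the next proof is standard for random features; see \cite{bach}.

\begin{lemma}\label{lem:feat}
With probability $1-o(1)$, the following hold for all $\Omega$ with $|\Omega-\Omega_0|\le1$.
\begin{enumerate}[label=(\alph*)]
\item $m^{-1}\sum_i(|\omega_i|+|b_i|)^4\le K$, $|\phi_\Omega(u)|\le K(1+|u|)$, and $|\nabla\phi_\Omega|,|\nabla^2\phi_\Omega|\le K$.
\item If $|\nabla^iF(u)|\le K_i(1+|u|)$ for all $i\ge0$, then
\[
\min_{c\in\R^m}\ \|F-c\cdot\phi_\Omega\|_\nu^2+\lambda|c|^2=\tO(\lambda).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the law of large numbers and the boundedness of $\sigma'$ and $\sigma''$. Since $|\phi_\Omega-\phi_{\Omega_0}|\le Km^{-1/2}(1+|u|)$ and $m^{-1}\le\lambda$, it suffices to prove (b) for $\Omega_0$.

Let $\varrho=\log^2D$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Choose $t_0\ne0$ with $I_0=\int\sigma''(b)e^{-it_0b}\,db\ne0$, which is possible by (A3). Fourier inversion gives
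\[
F(u)\chi(u/\varrho)=\int\hat F(\omega)e^{it_0\omega\cdot u}\,d\omega
=I_0^{-1}\iint\hat F(\omega)\,\sigma''(\omega\cdot u+b)\,e^{-it_0b}\,db\,d\omega,
\]
where $|\hat F(\omega)|\le K_i\varrho^{q+1}(1+|\omega|)^{-i}$ for every $i$.

Insert the factor $\chi\big(b/(\varrho(1+|\omega|))\big)$ in the last integral, and call the real part of the result $F_1$. For $|u|\le\varrho$, this affects only terms with $|\omega\cdot u+b|\ge\varrho$. Also, $|F_1|=\tO(1)$ everywhere. Since $\sigma''$ and $\nu$ decay exponentially, $\|F-F_1\|_\nu=\tO(e^{-\varrho/K})\le\lambda$.

Integrating by parts twice in $b$ writes $F_1$ as an integral of $\sigma(\omega\cdot u+b)$. The coefficient is at most $K|\hat F(\omega)|$, and vanishes for $|b|>2\varrho(1+|\omega|)$. Dividing by the density of $\Lambda$ and using (A4), we obtain
\[
F_1=\E_\Lambda[A(\omega,b)\sigma_{\omega,b}],\qquad \E_\Lambda A^2=\tO(1),
\]
where $\sigma_{\omega,b}(u)=\sigma(\omega\cdot u+b)$.

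Let $\mathcal T=\E_\Lambda[\sigma_{\omega,b}\otimes\sigma_{\omega,b}]$ on $L^2(\nu)$, and let $\mathcal T_m$ be its empirical version. By (A4), $\E\|\mathcal T_m-\mathcal T\|_{\rm HS}^2\le K/m=K\lambda^2/D$. So $\mathcal T\preceq\mathcal T_m+\lambda$ with probability $1-o(1)$, on an event that does not depend on $F$. On this event, $V=(\mathcal T_m+\lambda)^{-1}F_1$ satisfies
\[
\langle F_1,V\rangle^2\le\E_\Lambda A^2\,\langle V,\mathcal TV\rangle\le\E_\Lambda A^2\,\langle F_1,V\rangle .
\]
The minimum in (b), with $F_1$ in place of $F$, equals $\lambda\langle F_1,V\rangle$. It is therefore $\tO(\lambda)$.
\end{proof}

\section{Appendix: Proof of Lemma~\ref{lem:round}}\label{app:round}

Condition on an $\Omega_0$ for which Lemma~\ref{lem:feat} holds.

\emph{Step 1: crude bounds.} On the convex set $\Theta$, Lemma~\ref{lem:feat}(a) gives
\[
|Q|,\ |\nabla_\theta Q|\le Km(1+|x|),\qquad \|\nabla_\theta^2Q\|\le Km(1+|x|)^2 .
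\]
Note that $Km^2D^3\le M$. Hence, if $|x_i|,|x_{i+1}|\le D$, then $\nabla\ell_i$ is bounded by $M$ and is $M$-Lipschitz in $(\theta,\theta^-)\in\Theta^2$. The same holds for $\nabla\mathcal L_j$, since $\E_\mu(1+|x|)^3\le KD^{3/2}$. The pair $(\theta,\theta^-)$ has fewer than $M$ coordinates. Given the past, each $|x_i|$ with $i\ge1$ exceeds $D$ with probability at most $e^{-D^2/K}$. With probability $1-o(1)$, none of them does.

\emph{Step 2: the buffer.} Fix $j$ and a deterministic pair $(\theta,\theta^-)\in\Theta^2$. Let $\mathcal G_i$ contain everything generated before the Gaussian parts of $x_i$, including $v_i$. By the choice of $w_i$, the expectation $\E[\nabla\ell_i\mid\mathcal G_i]$ is $\nabla\mathcal L_j$ with $\mu_j$ replaced by $\N(v_i,s^2I)$. The only possible exception is the first transition of a fresh buffer, whose state may have influenced $\theta_j$. It contributes $O(M/H)$ to the average.

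Set $\nabla\ell_i$ to zero when $|x_i|$ or $|x_{i+1}|$ exceeds $D$. This changes its conditional expectation by at most $e^{-D}$. The result is $\mathcal G_{i+2}$-measurable, so after centering, the even and the odd terms form two martingale difference sequences. By Azuma's inequality, a given coordinate of their average exceeds $M^{-5/2}$ in absolute value with probability at most $4e^{-M^2/K}$.

The set $\Theta^2$ has an $M^{-4}$-net of size $e^{KM\log M}$. Take a union bound over the net, the coordinates and the rounds, and use Step 1. With probability $1-o(1)$, in every round,
\begin{equation}\label{eq:unif}
\sup_{\theta,\theta^-\in\Theta}\Big|\frac1H\sum_{i\in\text{buffer}}\nabla\ell_i-\nabla\mathcal L_j\Big|=O(M^{-2}).
\end{equation}
The bound is uniform, so it applies to weights that depend on the buffer.

\emph{Step 3: the gradient steps.} Divide each round into $M^8$ blocks of $M^8$ steps. Consider the mini-batch gradient minus the buffer gradient, set to zero whenever the conditions of Step 1 fail. These are martingale differences bounded by $2M$. By Azuma's inequality for each coordinate and a union bound, with probability $1-o(1)$ their average over every block has norm at most $M^{-2}$. The rest of the proof is deterministic.

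While the weights stay in $\Theta$, the pair $(W,\Omega)$ moves by at most $\gamma_1TM=M^{-3}$ in a round, and $c$ moves by at most $\gamma_2M^9=M^{-3}$ in a block. By \eqref{eq:unif} and Step 1, the average gradient over a block starting from $c$ is
\[
\nabla\mathcal L_j(W_j,\Omega_j,c)+O(M^{-2}).
\]
As a function of $c$, the loss $\mathcal L_j(W_j,\Omega_j,c)$ is quadratic, with Hessian between $\lambda I$ and $KI$. Let $c^\lambda$ be its minimizer. Step 4 shows, without using the present step, that $|c^\lambda|=\tO(1)$. Over one block,
\[
|c_{\rm new}-c^\lambda|\le(1-\lambda M^{-4})|c-c^\lambda|+O(M^{-6}).
\]
By induction over the blocks, the weights stay in $\Theta$. After the first $M^5$ blocks, $|c-c^\lambda|=O(M^{-2}/\lambda)$. Those blocks are a fraction $M^{-3}$ of the round. Since $M\cdot M^{-2}/\lambda=D^{-54}$, we conclude that
\begin{equation}\label{eq:sgd}
\begin{gathered}
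(W_{j+1},\Omega_{j+1})=(W_j,\Omega_j)-\tau\nabla_{W,\Omega}\mathcal L_j(W_j,\Omega_j,c^\lambda)+\tau O(D^{-54}),\\
|c_{j+1}-c^\lambda|+\|Q(\cdot,a;\theta_{j+1})-c_a^\lambda\cdot\phi_{\Omega_j}(W_j\,\cdot)\|_{\mu_j}=O(D^{-54}).
\end{gathered}
\end{equation}

\emph{Step 4: the fitted output layer.} Drop the index $j$, and put $\hat h_a=c_a^\lambda\cdot\phi_\Omega$ and $\Delta_a=h_a-\hat h_a$. Since $\pi_a$ is a function of $u$, the vector $c_a^\lambda$ minimizes $\E_\mu[\pi_a(h_a-c\cdot\phi_\Omega)^2]+\lambda|c|^2$. Lemmas~\ref{lem:reg} and~\ref{lem:feat}, with $\varepsilon\le\pi_a\le1$, give
\[
|c_a^\lambda|=\tO(1),\qquad \|\Delta_a\|_\mu=\tO(D^{-8}),\qquad |\nabla\Delta_a|,\ |\nabla^2\Delta_a|=\tO(1).
\]
Integration by parts and Lemma~\ref{lem:reg}(b) then give
\[
\|\nabla\Delta_a\|_\mu^2=-\E_\mu\big[\Delta_a\big(\tr\nabla^2\Delta_a+\nabla\Delta_a\cdot\nabla\log p_u\big)\big]=\tO(D^{-8}).
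\]
The difference between $-\nabla_W\mathcal L(W,\Omega,c^\lambda)$ and the left side of \eqref{eq:drift} is
\[
\sum_a\E_\mu\Big[\pi_a\big(\Delta_a\nabla\hat h_a-(y_a-h_a)\nabla\Delta_a\big)x^\top\Big].
\]
Since $\E_\mu xx^\top\preceq KI$, we have $|\E_\mu[Vx^\top]|\le K\|V\|_\mu$ for every $V$. So this difference is $\tO(D^{-4})$. Finally, $|\nabla_\Omega Q|\le Km^{-1/2}|c|(1+|u|)$, which gives $|\nabla_\Omega\mathcal L(W,\Omega,c^\lambda)|=\tO(m^{-1/2})$. Substituting these estimates in \eqref{eq:sgd} proves the lemma. \qed

\end{document}
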